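\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\noindent AMS 49J52, 26B05, 52A20

\begin{center}
{\large\bf THE INTEGRATION OF THE STEKLOV SUBDIFFERENTIAL\\ OF THE SECOND ORDER FOR LIPSCHITZ FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Limits of the Hessians of Steklov averages give a subdifferential of the second order for an arbitrary Lipschitz function \cite{P}. We ask whether the function can be recovered from it. The averages are taken over the dilates of one convex body with centroid at the origin. Suppose that the averaged Hessians stay bounded at each point, with no uniformity in the point. We prove, for every such body and in every dimension, that any locally square integrable selection of the subdifferential is then the distributional Hessian of the function. This gives a uniqueness theorem, a Taylor formula, and sufficient conditions of convexity and optimality. For balls, theorems of this kind follow from a maximum principle. We show that the principle is false for cubes of large dimension: there is a periodic $C^{1,\gamma}$ function whose averaged Laplacian, at every point, is at least $1$ for all small radii.

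\section{Introduction}

Clarke's generalized gradient \cite{Cl} rests on the almost everywhere (a.e.) differentiability of Lipschitz functions. Applied to the gradient, the same construction gives generalized Hessians of $C^{1,1}$ functions \cite{HSN}. V.~F.~Demyanov posed the problem of a subdifferential of the second order. For functions that are only Lipschitz, I.~M.~Prudnikov \cite{P} proposed to average twice over small convex sets and to collect the limits of the Hessians of the averages; see also \cite{P2}.

To use such an object in optimization, one has to pass from its values at separate points to the behavior of the function on an open set. This passage is not automatic. The Clarke subdifferential does not determine a Lipschitz function up to a constant \cite{BW}. The limiting second-order subdifferential of a nonconvex Lipschitz function can be positive semidefinite everywhere \cite{PR}. One remedy is to let the base point move freely in the limit, as for mollified derivatives \cite{ENW,CLR} and strict second subderivatives \cite{PR}. The price is that the construction need not reduce to the Hessian at a point of twice differentiability.

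We study the most economical form of Prudnikov's construction. The point is fixed, and at each scale $r$ there is only one averaging set $rD$, where $D$ is a convex body. In dimension one the averaged Hessian is the symmetric second difference quotient, and the required passage is given by the theorems of Schwarz and de la Vall\'ee Poussin \cite{Z}. For balls there are the theorems of Blaschke, Privalov, Rudin \cite{Ru} and Shapiro \cite{Sh}; see also the survey \cite{Ku}. Ash, Cohen, Freiling and Rinne \cite{ACFR} treated the mixed derivative in the plane by means of centered rectangles. If the point may lie anywhere in the averaging set, subdivision arguments apply \cite{Pf}. The centered dilates of a general convex body come with neither a maximum principle nor a subdivision, and we know of no earlier theorem for them.

Our main results, Theorems \ref{scalar} and \ref{main}, integrate the subdifferential for every convex body with centroid at the origin. No symmetry or smoothness of the body is assumed. Theorem \ref{cube} shows that the classical method cannot give this, since the one-sided statement on which it rests is false for cubes of large dimension.

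We replace the maximum principle by an energy estimate. Convexity of $D$ is used to show that a certain mixture of the Steklov kernels has a Fourier transform with positive real part. Several ingredients are known. The relation between such transforms and fractional derivatives of section functions comes from \cite{GKS}. Comparison with a one-sided exponential is standard for centered log-concave functions \cite{Fr}. Testing a distribution against a truncated potential is the Beurling--Deny method of spectral synthesis \cite{AH}, and the Baire category reduction is classical. Periodic product measures on high-dimensional cubes were used by Aldaz \cite{Al} for the maximal function.

Two questions remain open. We need a selection in $L^2_{loc}$, whereas $L^1_{loc}$ suffices in dimension one. We characterize convexity without any boundedness assumption only when $D$ is an ellipsoid.

\section{The construction of the centered subdifferentials}

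Throughout, $D\subset\R^n$ is a compact convex set with nonempty interior and with centroid at the origin. The set $\Omega\subset\R^n$ is open and $f:\Omega\to\R$ is locally Lipschitz. For a kernel $K$ we write $K_r(y)=r^{-n}K(y/r)$ and $\widehat K(\xi)=\int e^{-i(\xi,y)}K(y)\,dy$. Put
$$
\chi=|D|^{-1}1_{-D},\qquad \rho=\chi*\chi .
$$
The Steklov averages of $f$ are
$$
\varphi_r(x)=\frac1{|D|}\int_Df(x+ry)\,dy=f*\chi_r(x),\qquad
\psi_r(x)=\frac1{|D|}\int_D\varphi_r(x+ry)\,dy=f*\rho_r(x).
$$
The condition on the centroid means that they reproduce affine functions.

The kernel $\chi$ is bounded and has bounded variation. Hence $\rho$ is Lipschitz and its second derivatives $\p_i\chi*\p_j\chi$ are finite measures. In particular $\varphi_r\in C^1$ and $\psi_r\in C^2$. We use Pr\'ekopa's theorem \cite{Pr} that marginals and convolutions of log-concave functions are log-concave. Thus $\chi$ and $\rho$ are log-concave probability densities with mean zero.

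\begin{defi}
The sets $\p_Df(x)$ and $\p^2_Df(x)$ are the convex hulls of the limit points of $\varphi_r'(x)$ and of $\psi_r''(x)$, respectively, as $r\to+0$. We call $x$ a point of finiteness if $\psi_r''(x)$ stays bounded as $r\to+0$.
\end{defi}

\begin{lem}
At a point of finiteness the set $\p_D^2f(x)$ is nonempty and compact. At a common point of finiteness
$$
\p_D^2(f_1+f_2)(x)\subset\p_D^2f_1(x)+\p_D^2f_2(x).
$$
If $f(x+y)=f(x)+(p,y)+\frac12(Ay,y)+o(|y|^2)$ with $A$ symmetric, then $\psi_r''(x)\to A$, so that $\p_D^2f(x)=\{A\}$.
\end{lem}
{\bf Proof.} The first two statements follow by passing to convergent subsequences. In the third, the quadratic polynomial contributes $A$ to $\psi_r''(x)$. The remainder is $o(r^2)$ on the support of $\rho_r$, and the second derivatives of $\rho_r$ have total variation $O(r^{-2})$. $\Box$

\medskip
By Lebesgue's theorem $\p_Df(x)=\{f'(x)\}$ a.e., so the subdifferential of the first order determines $f$ locally up to a constant. This argument fails at the second order, because $f''$ is only a distribution. We allow the following exceptional sets.

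\begin{defi}
A set is negligible if it is covered by countably many closed sets of zero $(n-1)$-dimensional Hausdorff measure.
\end{defi}

\section{A positive mixture of the Steklov kernels}

In this section and the next, $K$ is either $\chi$ or $\rho$. Fix $\beta=1/10$ and $\alpha=2+\beta$. For a function $B$ on $\R$ put
$$
J(B)=\int_0^\infty\frac{2B(0)-B(t)-B(-t)}{t^{\alpha}}\,dt .
$$

\begin{lem}\label{oneD}
If $B$ is a smooth positive log-concave probability density with mean zero, then $J(B)\ge c\,B(0)^\alpha$ with an absolute constant $c>0$.
\end{lem}
{\bf Proof.} The inequality is invariant under reflection and under the substitution $B(t)\mapsto bB(bt)$, $b>0$. So let $B(0)=1$ and $\lambda=-B'(0)\ge0$. Then $B(t)\le e^{-\lambda t}$. If $\lambda=0$, then
$$
J(B)=\int_\R(1-B)|t|^{-\alpha}dt\ge4^{-\alpha}\int_1^4(1-B)\,dt\ge2\cdot4^{-\alpha}.
$$

Let $\lambda>0$ and $B_0(t)=e^{-\lambda t}1_{\{t\ge-1/\lambda\}}$. Since $\int tB_0\,dt=\int tB\,dt=0$,
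\begin{equation}\label{cross}
J(B)=J(B_0)+\int_\R(B_0-B)\bigl(|t|^{-\alpha}+\lambda^{\alpha+1}t\bigr)\,dt .
\end{equation}
Both factors under the integral are nonnegative for $t>-1/\lambda$ and nonpositive for $t<-1/\lambda$. Further, $2\cosh t-2\le1.1\,t^2$ on $[0,1]$ and $2-e^{-t}\ge1.6$ on $[1,\infty)$. Therefore
$$
J(B_0)\ge\lambda^{\alpha-1}\Bigl(\frac{1.6}{1.1}-\frac{1.1}{0.9}\Bigr)\ge\frac{\lambda^{\alpha-1}}5 .
$$
This proves the lemma for $\lambda\ge1/4$. For $\lambda<1/4$, the part of the integral in (\ref{cross}) over $[1,4]$ is at least $4^{-\alpha}(\int_1^4e^{-t/4}dt-1)\ge4^{-\alpha}/2$. $\Box$

\medskip
Define the kernel
$$
G=\int_0^\infty K_s\,s^{\alpha-1}e^{-s^2}\,ds .
$$

\begin{lem}\label{kernel}
{\rm(a)} $G\in W^{1,1}(\R^n)$, $\int|y|\,|\nabla G|\,dy<\infty$, and the second derivatives of $G$ are finite measures.

{\rm(b)} There are constants $c,C>0$ such that for all $\xi$
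$$
\re\widehat G(\xi)\ge c(1+|\xi|)^{-\alpha},\qquad
|\widehat G(\xi)|\le C(1+|\xi|)^{-2},\qquad
|\widehat G(\xi)|\le C\re\widehat G(\xi).
$$
\end{lem}
{\bf Proof.} (a) For $K=\rho$ this follows by scaling, since $\alpha>2$. For $K=\chi$ let $p$ be the gauge of $-D$. Then
$$
G(y)=|D|^{-1}\int_{p(y)}^\infty s^{\alpha-1-n}e^{-s^2}ds,\qquad
\nabla G=-|D|^{-1}e^{-p^2}p^{\alpha-1-n}\nabla p .
$$
The field $\nabla p$ is bounded and homogeneous of degree zero. It has locally bounded variation because $p$ is convex. Split $\nabla G$ by a smooth dyadic partition of unity. The piece at distance $t$ from the origin has variation $O(t^{\alpha-2})$ for $t\le1$, and the variations decrease rapidly for $t\ge1$. Summation gives (a).

(b) For $\gamma>0$ put $k_\gamma(x)=\int_0^\infty e^{-isx}s^{\gamma-1}e^{-s^2}ds$. Turning the ray of integration through the angle $\pm\pi/8$, we get $|k_\gamma(x)|\le C(1+|x|)^{-\gamma}$. Also $k_\alpha=-k_\beta''$. The Fourier transform of $|s|^{\beta-1}$ is a positive multiple of $|x|^{-\beta}$. Hence, with the Gaussian density $\Gamma(x)=(4\pi)^{-1/2}e^{-x^2/4}$ and some $c_0>0$,
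\begin{equation}\label{kb}
\re k_\beta=c_0\,|\cdot|^{-\beta}*\Gamma,\qquad\mbox{and so}\qquad |k_\beta|\le C\re k_\beta .
\end{equation}

Write $\xi=R\omega$ with $R\ge0$, $|\omega|=1$. Let $A$ be the marginal density of $K$ in the direction $\omega$. It is log-concave with mean zero. The kernel $K$ is bounded, compactly supported and bounded below near the origin. So there is $\delta>0$ such that $c\le A\le C$ on $[-2\delta,2\delta]$, uniformly in $\omega$. We have
$$
\widehat G(R\omega)=\int A(t)\,k_\alpha(Rt)\,dt .
$$
The density $B(x)=\int A(t)\Gamma(x-Rt)\,dt$ satisfies the assumptions of Lemma \ref{oneD}, and $B(0)\ge c/(1+R)$. By (\ref{kb}) and two integrations by parts,
$$
\re\widehat G(R\omega)=-c_0\int|x|^{-\beta}B''(x)\,dx=c_0\beta(\beta+1)J(B)\ge c(1+R)^{-\alpha}.
$$
This is the first inequality, and it implies the third for $R\le1$. The second is trivial for $R\le1$.

Let $R\ge1$. By log-concavity, on $(-\delta,\delta)$ we have $|A'|\le C$ and, in the sense of distributions, $A''\le(A')^2/A\le C$. Fix a smooth cutoff $0\le\zeta\le1$ supported in $(-\delta,\delta)$ and equal to $1$ near $0$. Then $\sigma=-(\zeta A)''$ is a measure on $(-\delta,\delta)$ with $\sigma\ge-C\,dt$ and with total mass zero. So its positive part $\sigma^+$ has mass at most $C$. The function $(1-\zeta)A$ and the negative part of $\sigma$ each contribute $O(R^{-\alpha})$ to $\widehat G$, by the bounds for $k_\alpha$ and $k_\beta$. Thus
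$$
\widehat G(R\omega)=R^{-2}\int k_\beta(Rt)\,d\sigma^+(t)+O(R^{-\alpha}).
$$
This gives $|\widehat G|\le CR^{-2}$. By (\ref{kb}) it also gives $|\widehat G|\le C\re\widehat G+CR^{-\alpha}$, and the last term is at most $C\re\widehat G$ by the first inequality. $\Box$

\section{The integration of the subdifferential of the second order}

Each entry of $f''$ is the divergence of a locally bounded vector field. So we consider a distribution $u=\dv v$ with $v$ real and locally bounded. If $K=\chi$, we assume in addition that $v$ is continuous. In both cases
$$
u*K_r=\sum_iv_i*\p_i(K_r)
$$
is continuous in $(x,r)$ and is locally $O(1/r)$. The following lemma contains the main estimate.

\begin{lem}\label{key}
Let $v$ be bounded with compact support, let $F\subset\R^n$ be compact, and let $a\in L^2(\R^n)$. Suppose that $u=a$ on $\R^n\setminus F$ and
$$
\sup_{x\in F,\ r>0}|u*K_r(x)|<\infty .
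$$
Then $u\in L^2(\R^n)$.
\end{lem}
{\bf Proof.} The constants below do not depend on the integers $i,j,d,L$. Put
$$
e_j^2=4^{-j}\int_{|\xi|\le2^j}|\widehat u|^2d\xi,\qquad
E_j^2=\int\frac{|\widehat u|^2}{4^j+|\xi|^2}\,d\xi\le4\sum_{i\ge j}e_i^2,\qquad
s_j=\sup_{i\ge j}e_i .
$$
The sequences $e_j,E_j,s_j$ are bounded, since $\int|\widehat u|^2|\xi|^{-2}d\xi<\infty$. We have to show that $e_j=O(2^{-j})$.

\smallskip
{\it Step 1. The test functions.} Fix $j\ge1$ and $r=2^{-j}$. Let $\theta$ be the Gaussian kernel with $\widehat\theta(\xi)=e^{-|\xi|^2}$. For $j\le i\le2j$ put
$$
W=r^2\,u*G_r=r\sum_lv_l*(\p_lG)_r,\qquad g_i=W*\theta_{2^{-i}},\qquad I_i=\langle u,g_i\rangle .
$$
By Plancherel's formula,
$$
I_i=\int e^{-4^{-i}|\xi|^2}d\sigma(\xi),\qquad\mbox{where}\quad d\sigma=(2\pi)^{-n}r^2\re\widehat G(r\xi)\,|\widehat u(\xi)|^2d\xi .
$$
By Lemma \ref{kernel}(b), the measure $\sigma$ is positive, its mass is at most $CE_j^2\le C$, and $(4^j+|\xi|^2)|\widehat W|^2d\xi\le C\,d\sigma$. Consequently, for $j\le i'\le i\le2j$,
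\begin{equation}\label{en1}
c\,e_j^2\le I_{i'}\le I_i\le C,\qquad 2^j\|g_i\|_2+\|\nabla g_i\|_2\le CI_i^{1/2},
\end{equation}
\begin{equation}\label{en2}
\|\nabla(g_i-g_{i'})\|_2^2\le C(I_i-I_{i'}),\qquad\|\Delta g_i\|_2\le C2^i .
\end{equation}

By the hypothesis and the definition of $G$, $|W|\le Cr^2$ on $F$. By Lemma \ref{kernel}(a), $\|\nabla W\|_\infty\le C$. Hence $\|\nabla g_i\|_\infty\le C$ and $\|W-g_i\|_\infty\le C2^{-i}$. Since $r^2\le2^{-i}$, there is a constant $C_0$ such that $|g_i|<\lambda_i:=C_02^{-i}$ on $F$.

Fix a smooth function $T$ with $T(t)=t$ on $[-1,1]$, $0\le T'\le1$, and $T'=0$ outside $[-2,2]$. Put $z_i=\lambda_iT(g_i/\lambda_i)$. Then
\begin{equation}\label{z}
\|z_i\|_2\le C2^{-i},\qquad|\nabla z_i|^2\le(\nabla z_i,\nabla g_i),\qquad\|\Delta z_i\|_2\le C2^i .
\end{equation}
Indeed, $|z_i|\le2\lambda_i$ on the unit neighborhood of $\supp v$. Outside it we use $|z_i|\le|g_i|$. By Young's inequality and Lemma \ref{kernel}(a), the $L^2$ norm of $g_i$ there is at most
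$$
Cr\|v\|_2\int_{|y|\ge1/r}|\nabla G*\theta_{2^{j-i}}|\,dy\le Cr^2 .
$$
The second inequality in (\ref{z}) follows from $0\le T'\le1$. The third follows from $|\Delta z_i|\le|\Delta g_i|+C2^i|\nabla g_i|^2$, (\ref{en1}), (\ref{en2}) and the bound for $\|\nabla g_i\|_\infty$.

The function $g_i-z_i\in H^1$ vanishes near $F$, and $u-a\in H^{-1}$ is supported in $F$. Also $|g_i-z_i|\le|g_i|$. Therefore
\begin{equation}\label{basic}
I_i=\langle u,z_i\rangle+\int a\,(g_i-z_i)\,dx\le\langle u,z_i\rangle+C2^{-j}I_i^{1/2}.
\end{equation}

{\it Step 2. A scale is controlled by the finer scales.} Take $i=2j$ and any integer $d\ge0$. By (\ref{en1}) and (\ref{z}),
$$
|\langle u,z_i\rangle|\le CE_{j+d}\bigl(2^{j+d}\|z_i\|_2+\|\nabla z_i\|_2\bigr)\le CE_{j+d}\bigl(2^{d-j}+I_i^{1/2}\bigr).
$$
Inserting this in (\ref{basic}) and solving for $I_i^{1/2}$, we obtain
\begin{equation}\label{master}
e_j\le CE_{j+d}+C2^{d-j}.
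\end{equation}

{\it Step 3. An initial rate of decay.} The constant in (\ref{master}) is not small, so some decay of $e_j$ is needed before (\ref{master}) can be iterated. Let $1\le L\le j$ and $j+L\le i\le2j$. By (\ref{z}),
$$
\|\nabla z_i\|_2^2\le\int(\nabla z_i,\nabla(g_i-g_{i-L}))\,dx-\int z_i\,\Delta g_{i-L}\,dx .
$$
With (\ref{en2}) this gives $\|\nabla z_i\|_2^2\le C(I_i-I_{i-L}+2^{-L})$.

Write $\langle u,z_i\rangle$ as an integral over frequencies. The region $|\xi|\le2^{i-L}$ contributes at most $C2^{i-L}\|z_i\|_2\le C2^{-L}$. The region $|\xi|>2^{i+L}$ contributes at most $C2^{-i-L}\|\Delta z_i\|_2\le C2^{-L}$. The rest consists of $2L$ dyadic shells, on each of which $\int|\widehat u|^2|\xi|^{-2}d\xi\le4s_j^2$. It contributes at most $C\sqrt L\,s_j\|\nabla z_i\|_2$. Now (\ref{basic}) gives
$$
I_i^2\le C_1Ls_j^2\,(I_i-I_{i-L})+C_1L2^{-L}.
$$

Suppose that $I_j^2>2C_1L2^{-L}$. Since $I_i\ge I_j$, the last term can be absorbed on the left, and
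$$
\frac1{I_{i-L}}-\frac1{I_i}\ge\frac{I_i-I_{i-L}}{I_i^2}\ge\frac1{2C_1Ls_j^2}.
$$
Summing over the $\lfloor j/L\rfloor$ values $i=j+L,j+2L,\dots$, we get $I_j\le CL^2s_j^2/j$. Thus in every case
$$
e_j^2\le C\,\frac{L^2}j\,s_j^2+C2^{-L/3}.
$$
Choose $L=\lfloor c\sqrt j\rfloor$ with a small $c>0$. Then $e_j\le\frac12s_j+C2^{-c_1\sqrt j}$ for all large $j$ and some $c_1>0$. The right side is nonincreasing in $j$, so it also bounds $s_j$. Hence
\begin{equation}\label{stretch}
e_j\le C2^{-c_1\sqrt j}.
\end{equation}

{\it Step 4. The iteration.} For $\eps>0$ put
$$
w_j=\max\bigl(2^{-j/2},\,\eps2^{-c_1\sqrt j}\bigr),\qquad\Lambda=\sup_{j\ge1}e_j/w_j .
$$
By (\ref{stretch}), $\Lambda<\infty$. For $d=\lfloor j/2\rfloor$ we have $\sum_{i\ge j+d}w_i^2=o(w_j^2)$ as $j\to\infty$, uniformly in $\eps$. So (\ref{master}) gives $e_j\le(\Lambda/2+C)w_j$ for $j\ge j_0$, with $C$ and $j_0$ independent of $\eps$. For $j<j_0$ we have $e_j\le Cw_j$. Hence $\Lambda$ is bounded independently of $\eps$. Letting $\eps\to0$, we get $e_j\le C2^{-j/2}$.

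Repeat the argument with $w_j=\max(2^{-j},\eps2^{-j/2})$. Again $\Lambda<\infty$, and now $\sum_{i\ge j+d}w_i^2\le C2^{-d}w_j^2$. With a large fixed $d$, (\ref{master}) gives $\Lambda\le\Lambda/2+C$. Letting $\eps\to0$, we get $e_j\le C2^{-j}$. $\Box$

\begin{thm}\label{scalar}
Let $u=\dv v$ in $\Omega$. Suppose that $\limsup_{r\to+0}|u*K_r(x)|<\infty$ at every $x$ outside a negligible set. Suppose also that for some $a\in L^2_{loc}(\Omega)$
$$
\liminf_{r\to+0}u*K_r(x)\le a(x)\le\limsup_{r\to+0}u*K_r(x)\qquad\mbox{a.e.}
$$
Then $u=a$ in the sense of distributions.
\end{thm}
{\bf Proof.} Suppose that $F=\supp(u-a)$ is nonempty. Let $\supp K$ lie in the open ball of radius $R$ about the origin. The set $F$ is covered by countably many closed sets of zero $(n-1)$-dimensional measure together with the closed sets
$$
F_k=\{x\in\Omega:\ \operatorname{dist}(x,\p\Omega)\ge R/k,\ \ |u*K_r(x)|\le k\ \mbox{ for }0<r\le1/k\}.
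$$
By Baire's theorem there is an open ball $U$, with closure in $\Omega$, such that $F\cap U$ is nonempty and lies in one of these sets.

Suppose first that $F\cap U$ has zero $(n-1)$-dimensional measure. Let $\phi\in C_c^\infty(U)$. Cover $F\cap\supp\phi$ by finitely many open balls with radii satisfying $\sum r_l^{n-1}<\eps<1$. The maximum of the usual cutoffs of these balls is a Lipschitz function $0\le\zeta\le1$ which equals $1$ on them and satisfies $\|\nabla\zeta\|_1+|\supp\zeta|\le C\eps$. Then
$$
\langle u-a,\phi\rangle=-\int(v,\nabla(\zeta\phi))\,dx-\int a\zeta\phi\,dx\to0\qquad(\eps\to0).
$$
So $u=a$ in $U$, which is a contradiction.

Suppose now that $F\cap U\subset F_k$. Take $x_0\in F\cap U$ and $\zeta\in C_c^\infty(U)$ equal to $1$ near $x_0$. The distribution $\tilde u=\dv(\zeta v)$ coincides with $\zeta a+(\nabla\zeta,v)\in L^2$ outside the compact set $F\cap\supp\zeta$. For $x$ in this set and $r\le1/k$,
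$$
|\tilde u*K_r(x)-\zeta(x)\,u*K_r(x)|\le C,
$$
because $\zeta$ varies by $O(r)$ on the support of the kernel and $\nabla(K_r)$ has total variation $O(1/r)$. For $r\ge1/k$ we have $|\tilde u*K_r|\le Ck$. By Lemma \ref{key}, $\tilde u\in L^2$. So $u$ is a function near $x_0$, and $u*K_r\to u$ a.e.\ there by Lebesgue's theorem. Hence $u=a$ near $x_0$, which is again a contradiction. $\Box$

\begin{thm}\label{main}
Let $f$ be locally Lipschitz in $\Omega$, and let every point outside a negligible set be a point of finiteness. Suppose that for a.e.\ $x$ the set $\p_D^2f(x)$ contains a matrix $A(x)$ with $\|A(x)\|\le b(x)$, where $b\in L^2_{loc}(\Omega)$. Then $f\in W^{2,2}_{loc}(\Omega)$, the distributional Hessian of $f$ is $A$, and $\p_D^2f(x)=\{A(x)\}$ a.e.
\end{thm}
{\bf Proof.} Let $u=\p_i\p_jf$ and $K=\rho$. Let $a(x)$ be the point nearest to zero of the interval $[\liminf u*\rho_r(x),\limsup u*\rho_r(x)]$. The function $a$ is measurable. The interval contains $A_{ij}(x)$, so $|a|\le b$ a.e. By Theorem \ref{scalar}, $u\in L^2_{loc}$. Thus $f\in W^{2,2}_{loc}$. By Lebesgue's theorem $\psi_r''\to f''$ a.e., and so $\p^2_Df=\{f''\}$ and $A=f''$ a.e. $\Box$

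\section{Application of the integration theorem}

The first consequence is Schwarz's theorem for an arbitrary convex body.

\begin{cor}
Let $\Omega$ be connected. If every point outside a negligible set is a point of finiteness and $0\in\p_D^2f(x)$ a.e., then $f$ is affine. If the averaged Hessians of two locally Lipschitz functions have the same finite limit at every point outside a negligible set, then the functions differ by an affine function.
\end{cor}
{\bf Proof.} Apply Theorem \ref{main} with $A=0$ to $f$, or to the difference of the two functions. $\Box$

\medskip
In the second statement no integrability of the common limit is required. The next statement is a mean value theorem. It also shows that its conditions (a) and (c) do not depend on $D$.

\begin{thm}
Let $\Omega$ be convex and let $\mathcal A$ be a compact convex set of symmetric matrices. The following are equivalent.

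{\rm(a)} Every point outside a negligible set is a point of finiteness, and $\p_D^2f(x)\cap\mathcal A\ne\emptyset$ a.e.

{\rm(b)} The function $f$ has a Lipschitz gradient, and $f''\in\mathcal A$ a.e.

{\rm(c)} Every $x\in\Omega$ is a point of finiteness, and $\p_D^2f(x)\subset\mathcal A$.

\noindent In this case, for all $x,y\in\Omega$ there is $A\in\mathcal A$ with
$$
f(y)=f(x)+(f'(x),y-x)+\tfrac12(A(y-x),y-x).
$$
\end{thm}
{\bf Proof.} Theorem \ref{main} with a constant $b$ shows that (a) implies (b). Under (b), $\psi_r''(x)$ is an average of $f''$ and so belongs to $\mathcal A$. This gives (c), and (c) implies (a). For the last statement, apply Taylor's formula to $\psi_r$ and let $r\to+0$. $\Box$

\medskip
We also obtain a sufficient condition of optimality. It needs only one suitable matrix at almost every point.

\begin{cor}
Let the assumptions of Theorem \ref{main} hold in a convex set $\Omega$. Suppose that $(A(x)g,g)\ge\lambda|g|^2$ for a.e.\ $x$ and all $g\in\R^n$, where $\lambda\ge0$. Then $f-\lambda|\cdot|^2/2$ is convex. If $0\in\p_Df(x_0)$, then
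$$
f(x)\ge f(x_0)+\tfrac\lambda2|x-x_0|^2\qquad\forall x\in\Omega .
$$
\end{cor}
{\bf Proof.} By Theorem \ref{main}, $f''\ge\lambda I$ in the sense of distributions, which gives the convexity. The same holds for $\varphi_r$, so for small $r$
$$
\varphi_r(x)\ge\varphi_r(x_0)+(\varphi_r'(x_0),x-x_0)+\tfrac\lambda2|x-x_0|^2 .
$$
It remains to pass to limit points and to take convex combinations. $\Box$

\medskip
The case $K=\chi$ gives a divergence theorem and a Morera theorem.

\begin{cor}
Let $v$ be a continuous vector field in $\Omega$. Suppose that its flux through $x+r\,\p D$ is $O(r^n)$ at each $x$ outside a negligible set, and is $o(r^n)$ a.e. Then $\dv v=0$. In particular, a continuous function $g$ of a complex variable is holomorphic if $\oint_{z+r\p D}g(\zeta)\,d\zeta=o(r^2)$ at every point $z$.
\end{cor}
{\bf Proof.} The flux equals $r^n|D|\,(\dv v)*\chi_r(x)$, so Theorem \ref{scalar} applies with $a=0$. The real and imaginary parts of the contour integral are fluxes. Hence $\bar\p g=0$ in the sense of distributions, and Weyl's lemma completes the proof. $\Box$

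\section{One-sided conditions for ellipsoids and cubes}

Theorem \ref{main} assumes bounds from both sides. For ellipsoids a bound from one side is enough. The proof is the classical argument of Blaschke and Privalov applied to a Newtonian potential, and we include it for comparison.

\begin{thm}\label{ball}
Let $D$ be an ellipsoid and $S$ a symmetric matrix. If $\liminf_{r\to+0}\tr(S\psi_r''(x))\ge0$ at every $x\in\Omega$, then $\tr(Sf'')\ge0$ in the sense of distributions. In particular, for convex $\Omega$, the function $f$ is convex if and only if $\liminf_{r\to+0}(\psi_r''(x)g,g)\ge0$ for all $x\in\Omega$ and $g\in\R^n$.
\end{thm}
{\bf Proof.} For $n=1$ this is Schwarz's convexity theorem. Let $n\ge2$. After a linear change of variables $D$ is a ball. Then $\nabla\rho(y)=-y\,q(y)$ with $q\ge0$ integrable. The distribution $\tr(Sf'')$ is the divergence of a locally bounded field, so locally it equals $\Delta w$ with $w$ continuous.

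Let $\tilde w=w+\eps|\cdot|^2-h$, where $\eps>0$ and $h$ is harmonic. We have
$$
\frac d{dr}\int\tilde w(x+ry)\,q(y)\,dy=r\,(\Delta\tilde w)*\rho_r(x).
$$
For smooth functions this is an integration by parts, and the general case follows by mollification. At each $x$ the right side is positive for small $r$. So $\tilde w$ has no local maximum. Therefore $w+\eps|\cdot|^2$ is subharmonic for every $\eps>0$, and $\Delta w\ge0$.

For the last statement take $S=gg^T$. Its converse holds because averages of a convex function are convex. $\Box$

\medskip
For cubes the first statement of Theorem \ref{ball} is false, already for $S=I$. Below, periodic means of period $1$ in each variable.

\begin{thm}\label{cube}
Let $0<\gamma<1$ and $D=[-\frac12,\frac12]^n$. For all sufficiently large $n$ there is a periodic function $f\in C^{1,\gamma}(\R^n)$ such that for every $x\in\R^n$
$$
\Delta\psi_r(x)\ge1\qquad\mbox{for all sufficiently small }r>0 .
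$$
\end{thm}

Let $\kappa(y)=\prod_{i=1}^m(1-|y_i|)_+$ be the kernel $\rho$ of the cube in $\R^m$. An $N$-adic cube is a set $N^{-l}(z+[0,1)^m)$ with $l\in\Z$, $z\in\Z^m$. The proof starts from two densities with the following property. Seen from the support of the heavier one, the lighter one looks much larger over a long range of scales.

\begin{lem}\label{block}
Let $s>0$. For every sufficiently large integer $N$ and $m=2N^{11}$ there are bounded nonnegative periodic functions $\tilde\mu,\tilde\nu$ on $\R^m$, with mean values $1$ and $2$ respectively, with the following properties. The function $\tilde\nu$ is constant on the $N$-adic cubes of some side $N^{-l_0}$, and $\tilde\nu\le N^s$. At every point where $\tilde\nu>0$,

{\rm(i)} $\tilde\nu*\kappa_t\le8$ for $t\ge1/(2N)$;

{\rm(ii)} $\tilde\mu*\kappa_t\ge9^{15}$ for $1/(2N)\le t\le1/2$;

{\rm(iii)} $(\tilde\nu-\tilde\mu)*\kappa_t\le1+1/t$ for $t\ge N^{12}$.
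\end{lem}
{\bf Proof.} Put $d=N^{11}$, $q_1=N^2$, $q_2=N^2+1$ and $\tau=(\log N)^{1/4}$. Denote the coordinates by $y_{g,i}$, where $g=1,2$ and $1\le i\le d$. For $0\le\sigma\le\sqrt{d/8}$ define
$$
Z_g=\sqrt{2/d}\,\sum_{i=1}^d\cos(2\pi q_gy_{g,i}),\qquad
R_{g,\sigma}=\prod_{i=1}^d\Bigl(1+\sigma\sqrt{2/d}\,\cos(2\pi q_gy_{g,i})\Bigr).
$$
Each $R_{g,\sigma}$ is positive with mean $1$. With $h(t)=(\sin\pi t/\pi t)^2$ we have
\begin{equation}\label{riesz}
R_{g,\sigma}*\kappa_t=R_{g,\,\sigma h(q_gt)},\qquad
\sigma Z_g-2\sigma^2\le\log R_{g,\sigma}\le\sigma Z_g .
\end{equation}
The inequalities follow from $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$.

Let $R=R_{1,\tau}R_{2,\tau}$, and let $U$ be the open set where $\tau/2<Z_g<2\tau$ for $g=1,2$. With respect to the probability density $R$ on $[0,1]^m$, each $Z_g$ has mean $\tau$ and variance at most $2$. By Chebyshev's inequality, the mean of $4R1_U$ exceeds $2$ for large $N$. This function is lower semicontinuous. So its lower step approximation on a fine $N$-adic grid also has mean greater than $2$. Scaling that approximation down, we get $\tilde\nu$ with mean $2$ and $0\le\tilde\nu\le4R1_U$.

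By (\ref{riesz}), $\tilde\nu\le4e^{4\tau^2}\le N^s$. For $t\ge1/(2N)$ we have $h(q_gt)\le N^{-2}$. Hence on $U$
$$
\tilde\nu*\kappa_t\le4R_{1,\tau h(q_1t)}R_{2,\tau h(q_2t)}\le4\exp(4\tau^2N^{-2})\le8,
$$
which is (i).

Let $\tilde\mu$ be the arithmetic mean of the functions $R_{g,2^l\tau/16}$ over $g=1,2$ and the integers $0\le l\le\lceil5\log_2N\rceil$. These amplitudes are less than $\sqrt{d/8}$ for large $N$. For $0<t\le1/2$,
$$
|\sin\pi q_1t|+|\sin\pi q_2t|\ge\sin\pi t\ge2t .
$$
So $h(q_gt)\ge(\pi q_g)^{-2}\ge N^{-5}$ for at least one $g$. For this $g$ there is an $l$ in the above range with $1\le2^lh(q_gt)\le2$. The corresponding term of $\tilde\mu*\kappa_t$ is $R_{g,\sigma}$ with $\tau/16\le\sigma\le\tau/8$. By (\ref{riesz}) it is at least $e^{\tau^2/64}$ on $U$. There are $O(\log N)$ terms, and $e^{\tau^2/64}/\log N\to\infty$. This proves (ii).

Finally, the periodization of the one-dimensional kernel at scale $t$ differs from $1$ by at most $2\sum_{l\ge1}h(lt)\le1/(3t^2)$. So for $t^2\ge m$ the periodization of $\kappa_t$ differs from $1$ by at most $m/t^2$. Hence $(\tilde\nu-\tilde\mu)*\kappa_t\le1+3m/t^2$, which gives (iii). $\Box$

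\medskip
\noindent{\bf Proof of Theorem \ref{cube}.} It is enough to find one dimension $n$, since dummy variables may be added.

\smallskip
{\it Step 1. The construction.} Fix $0<s<1-\gamma$. Take $N\ge18^6$ so large that Lemma \ref{block} holds and $H:=2N^s<N^{1-\gamma}$. We then choose a large integer $p$, and after it a large integer $k\ge2p+l_0$. Put $\eta=N^{-p}$ and
$$
\mu(y)=\tilde\mu(y/\eta^2),\qquad
\nu(y)=(1-2\eta)^{-m}\,1_{[\eta,1-\eta)^m+\Z^m}(y)\,\tilde\nu(y/\eta^2).
$$
These functions have means $1$ and $2$. For large $p$ we have $\nu\le H$, and $\nu$ is constant on the $N$-adic cubes of side $N^{-k}$.

Let $n=km$. Split $x\in\R^n$ into blocks $x^{(0)},\dots,x^{(k-1)}\in\R^m$, with the upper index read modulo $k$. For $j,J\ge0$ put
$$
\mu_j(x)=\mu(N^jx^{(j)}),\qquad\nu_j(x)=\nu(N^jx^{(j)}),\qquad\Pi_j=\nu_0\cdots\nu_{j-1},
$$
$$
u_J=\sum_{j<J}\Pi_j\mu_j-\Pi_J .
$$
Then $u_0=-1$ and $u_{J+1}-u_J=\Pi_J(\mu_J-\nu_J+1)$. As a function of $x^{(J)}$, the product $\Pi_J$ is constant on the $N$-adic cubes of side $N^{-J}$. So $u_{J+1}-u_J$ has mean zero on each $N$-adic cube of side $N^{-J}$ in $\R^n$, and it is bounded by $CH^J$. By Poincar\'e's inequality on these cubes, for any kernel $\phi\in W^{1,1}(\R^n)$,
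$$
\|(u_{J+1}-u_J)*\phi_t\|_\infty\le C_\phi H^J\min(1,N^{-J}/t)\le C_\phi(HN^{\gamma-1})^J\,t^{\gamma-1}.
$$
Hence $u_J$ converges in the Besov space $B^{\gamma-1}_{\infty,\infty}$ to a periodic distribution $u$ of mean $-1$, and $u_J*\rho_r\to u*\rho_r$ uniformly for each $r$. A periodic solution of $\Delta f=u+1$ belongs to $B^{1+\gamma}_{\infty,\infty}=C^{1,\gamma}$. It remains to show that at each $x$ we have $u*\rho_r(x)\ge0$ for small $r$.

If some $\nu_j$ vanishes near $x$, then $u_J\ge0$ in that neighborhood for all $J>j$, and the claim follows. So let $x\in\supp\nu_j$ for all $j$. Then all coordinates of $N^jx^{(j)}$ are at distance at least $\eta$ from $\Z$, for every $j$. In particular, $x$ lies on the boundary of no $N$-adic cube, and $\nu_j(x)>0$ for all $j$.

\smallskip
{\it Step 2. Reduction to three estimates.} Fix $r<\eta^2/2$. Regard $\mu_j$, $\nu_j$ and $w_j=\nu_{j-k}\nu_{j-2k}\cdots$ as functions of their common block $y\in\R^m$. Factors with negative indices are omitted. Let $P_j$ be the probability measure proportional to $w_j(y)\kappa_r(x^{(j)}-y)\,dy$. Put
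$$
M_j=\int\mu_j\,dP_j,\qquad V_j=\int\nu_j\,dP_j,\qquad t_j=N^jr/\eta^2 .
$$
The kernel $\rho_r$ is a product over the blocks, and the normalizing constants telescope in each block. Therefore
\begin{equation}\label{prod}
\Pi_j*\rho_r(x)=V_0\cdots V_{j-1},\qquad(\Pi_j\mu_j)*\rho_r(x)=V_0\cdots V_{j-1}M_j .
\end{equation}
Choose $i\ge0$ with $1/(2N)\le t_i\le1/2$. We show in Step 3 that
\begin{equation}\label{three}
M_i\ge9^{15},\qquad V_j\le9\ \ (j\ge i),\qquad V_j-M_j-1\le t_j^{-1/6}\ \ (t_j\ge N^{12}).
\end{equation}
Write $u=u_{i+1}+\sum_{j>i}(u_{j+1}-u_j)$ and drop the nonnegative terms $\Pi_j\mu_j$ with $j<i$. By (\ref{prod}),
$$
u*\rho_r(x)\ge V_0\cdots V_{i-1}\Bigl[M_i-V_i\Bigl(1+\sum_{j>i}V_{i+1}\cdots V_{j-1}(V_j-M_j-1)_+\Bigr)\Bigr].
$$
Since $t_{i+l}\ge N^{l-2}$, (\ref{three}) shows that the factor multiplying $V_i$ is at most
$$
1+\sum_{l=1}^{13}9^l+\sum_{l\ge14}9^{l-1}18^{2-l}\le9^{14}.
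$$
So the square bracket is nonnegative, as required.

\smallskip
{\it Step 3. Proof of (\ref{three}).} In this step the constants depend on $N,\tilde\mu,\tilde\nu$, but not on $p,k,j,r,x$.

Suppose first that $t_j\le1/\eta$, that is, $N^jr\le\eta$. This case includes $j=i$. The support of $\kappa_r(x^{(j)}-\cdot)$ lies in the closure of one $N$-adic cube of side $N^{-j}$, and $w_j$ is constant on that cube. At the point $y_0=N^jx^{(j)}/\eta^2$ we have $\tilde\nu(y_0)>0$ and
$$
M_j=\tilde\mu*\kappa_{t_j}(y_0),\qquad V_j\le(1+C\eta)\,\tilde\nu*\kappa_{t_j}(y_0).
$$
Since $\eta\le\eta^{5/6}t_j^{-1/6}$, Lemma \ref{block} gives (\ref{three}) when $p$ is large.

Now let $t_j>1/\eta$. We claim that
\begin{equation}\label{avg}
\Bigl|\int b\,dP_j\Bigr|\le C\|b\|_\infty\,t_j^{1/10}\,\frac\ell r
\end{equation}
whenever $b$ has mean zero on all $N$-adic cubes of some side $\ell\le N^{-j}$. Let $g\ge1$ be the least integer with $N^{j-gk}r\le\eta$. As in the first case, the factors of $w_j$ with indices less than $j-gk$ are constant on the support of the kernel. So in the definition of $P_j$ we may replace $w_j$ by $w=\nu_{j-k}\cdots\nu_{j-gk}$. This function is constant on the cubes of side $\ell$, and Poincar\'e's inequality gives
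$$
\Bigl|\int b(y)\,w(y)\,\kappa_r(x^{(j)}-y)\,dy\Bigr|\le C\|b\|_\infty H^g\,\ell/r .
$$

To bound the normalizing constant from below, let $Q$ be the $N$-adic cube which contains $x^{(j)}$ and has side in $(r/(2N),r/2]$. The kernel is at least $c/|Q|$ on $Q$. Up to a constant greater than $1$, each factor of $w$ is the product of an indicator and a dilate of $\tilde\nu$. All these functions depend on disjoint groups of $N$-adic digits, because $k\ge2p+l_0$. So they are independent on $Q$. They are all positive near $x^{(j)}$. Hence each indicator has mean at least $(1-2/N)^m$ on $Q$. Each dilate of $\tilde\nu$ has mean at least $c$ on $Q$, since the means of $\tilde\nu$ over $N$-adic cubes take only finitely many values. Thus the normalizing constant is at least $c^{g+1}$, with a smaller $c$.

It follows that $|\int b\,dP_j|\le C^g\|b\|_\infty\ell/r$. By the choice of $g$, $N^{(g-1)k}<N^jr/\eta\le t_j$. So $C^{g-1}\le t_j^{1/10}$ when $k$ is large, and (\ref{avg}) is proved.

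Apply (\ref{avg}) with $\ell=\eta^2N^{-j}$ to $\mu_j-1$ and to $\tilde\nu(N^jy/\eta^2)-2$. Apply it with $\ell=N^{-j}$ to $\nu_j-2$. We get
$$
M_j\ge1-Ct_j^{-9/10},\qquad
V_j\le2+C\min\bigl(\eta+t_j^{-9/10},\ \eta^{-2}t_j^{-9/10}\bigr)\le2+Ct_j^{-1/5}.
$$
In the last inequality we use the first term of the minimum for $t_j\le\eta^{-3}$ and the second otherwise. Since $t_j>1/\eta$, (\ref{three}) follows when $p$ is large. $\Box$

\medskip
We finish with two examples concerning the assumptions.

\begin{ex}
Let $f(x)=|x_1|$ in the unit ball. Every point with $x_1\ne0$ is a point of finiteness, and $\p_D^2f(x)=\{0\}$ there. But $f$ is not affine. So in Theorem \ref{main} a negligible set cannot be replaced by a closed set of finite $(n-1)$-dimensional measure.
\end{ex}

\begin{ex}
Let $f(x_1,x_2)=\max(-|x_1|^3,\min(x_2,|x_1|^3))$. This function is locally Lipschitz and $|f(x)|\le|x|^3$. Nevertheless, the mean of $\p_2f$ over $[-r,r]\times[-r^4,r^4]$ tends to $1$ as $r\to+0$. So if the shapes of the averaging sets may degenerate, even the averaged gradients need not converge to $f'(0)$. This is why we fix the body $D$.
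\end{ex}

\bigskip
\noindent{\bf Summary}

\medskip
The Steklov subdifferential of the second order is considered for the dilates of a convex body with centroid at the origin. If the averaged Hessians of a Lipschitz function are bounded at each point outside a negligible set, then any locally square integrable selection of the subdifferential is the Hessian of the function. This holds for all such bodies and in all dimensions. The corresponding one-sided theorem is true for ellipsoids and false for cubes of large dimension.

\end{document}
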